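\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Et}{\widetilde{E}}
\newcommand{\Kh}{\widehat{K}}
\newcommand{\Jh}{\widehat{J}}
\newcommand{\Sh}{\widehat{\Sigma}}
\newcommand{\kap}{\overline{\kappa}}
\newcommand{\sig}{\overline{\sigma}}
\newcommand{\Rb}{\overline{R}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Short Proof of the Error Bound for Distributed Marginal
Likelihood Estimation of Gaussian Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the relaxed maximum marginal likelihood estimator of Meng,
Wei, Wiesel and Hero for the concentration matrix of a Gaussian graphical
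model. We give a short, self-contained proof of its high-dimensional
error bound. The likelihood equation, tested against the error matrix,
shows that each local estimate obeys the ordinary perturbation bound for
a matrix inverse, with only the entries in the local edge set counted.
This replaces the Taylor expansion, the Hessian estimate and the
localization argument of the original proof. The only probabilistic input
is a chi-squared tail bound, which we also prove. The constant in the
error bound falls from $720$ to $8$, and the required sample size falls
by a factor of $8100$. The same identity yields the asymptotic mean
squared error in fixed dimension. Its monotonicity in the neighborhood
size then follows from the Cauchy--Schwarz inequality.
\end{abstract}

\section{Introduction}

A Gaussian graphical model encodes conditional independence by zeros in
the concentration matrix~\cite{lauritzen}. When the graph is known, the
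remaining entries can be fitted by maximum likelihood, but this couples
all $p$ variables in one optimization problem. Meng, Wei, Wiesel and
Hero~\cite{meng} proposed a distributed alternative, the relaxed maximum
marginal likelihood (RMML) estimator. Each node solves a small convex
problem on its own neighborhood and reports one row of the solution.

Their main guarantee~\cite[Thm.~3]{meng} is that, with high probability,
the Frobenius error from $T$ samples is of order $\sqrt{r\log p/T}$,
where $r$ is the total size of the local problems. Their proof, the only
one we know for this estimator, adapts that of Rothman et
al.~\cite{rothman}. It expands the log-determinant with an integral
remainder and bounds a Kronecker-product Hessian along a segment. It then
finds a sphere on which the objective exceeds its value at the truth, and
traps the minimizer inside by convexity. The sampling error is controlled
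by a lemma quoted from~\cite{ravikumar}.

This paper starts instead from the case with no sparsity constraints.
There the estimate is the inverse of the sample covariance matrix, and
its error is given by the identity $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$.
With constraints, the inverse of the estimate is known only on the edge
set. But the error matrix is supported on that same set, so taking the
inner product with it removes all the unknown entries. One line of trace
inequalities then bounds the error. Only two concentration matrices occur
in the argument, the truth and the estimate, and they need not be known
beforehand to be close.

The ingredients are standard, and several earlier arguments are related.
The likelihood equation goes back to Dempster~\cite{dempster}. Loh and
Wainwright~\cite{loh} also use first-order optimality, for penalized
estimators. They bound the gradient difference on a unit ball by the mean
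value theorem and the Kronecker-product Hessian, and extend the bound by
a separate lemma. Sun et al.~\cite{sun} bound the error of a multi-stage
penalized estimator by the Frobenius norm of the score on the support. A
local bound of the same shape as ours also follows from the theory of
self-concordant functions~\cite[Sec.~4.1]{nesterov}, which rests on
integrating a third-derivative inequality; see~\cite{ostrovskii} for its
statistical use. The identity for $A^{-1}-B^{-1}$ is applied to the
log-determinant objective in~\cite[Lem.~2]{guillot}, with all entries
counted. Our reduction of sample covariances to chi-squared variables is
the polarization device of~\cite{bickel,ravikumar}. Our contribution is a
proof of the full theorem of~\cite{meng} from the likelihood equation and
the inversion identity, with no Hessian estimate or localization.

We also reprove the two fixed-dimensional theorems of~\cite{meng}, since
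the same identity gives them at little extra cost. The second of these,
on monotonicity, was first established for discrete models by Massam and
Wang~\cite{massam}.

Section~\ref{sec:background} recalls the model and the estimator,
Section~\ref{sec:analysis} states the theorems, numbered as
in~\cite{meng}, and Section~\ref{sec:conclusion} concludes. The main
result, Theorem~\ref{thm:main}, is proved in Appendices~\ref{app:main}
and~\ref{app:lemmas}. Appendices~\ref{app:asym} and~\ref{app:mono} treat
the fixed-dimensional theorems and are not needed for it.

\medskip
\noindent\textbf{Notation.} We write $\|A\|$ for the spectral norm,
$\|A\|_F$ for the Frobenius norm, and $\langle A,B\rangle=\tr(AB)$ for
symmetric $A,B$. The submatrix with rows in $\mathcal{M}$ and columns in
$\cN$ is $A_{\mathcal{M},\cN}$. Edge sets are symmetric sets of ordered
pairs. For a set $L$ of pairs, $A_L$ is the vector of entries indexed by
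$L$. We will use the inequality
\begin{equation}\label{eq:trace}
\langle A,B\rangle\ \ge\ \lambda_{\min}(A)\,\tr B
\qquad\text{for } B\succeq0,
\end{equation}
which is immediate in an eigenbasis of $A$.

\section{Background}\label{sec:background}

\subsection{Gaussian Graphical Models}

Let $(V,E)$ be a known undirected graph on $V=\{1,\dots,p\}$, and let
$\Et$ be $E$ together with the diagonal pairs. The true concentration
matrix $J^*\succ0$ is supported on $\Et$, and $\Sigma^*=(J^*)^{-1}$. We
observe independent samples $x(1),\dots,x(T)$ from $N(0,\Sigma^*)$ and
form $\Sh=\frac1T\sum_t x(t)x(t)^\top$.

\subsection{The RMML Estimator}

For each node $i$, choose a set $\cN_i$ containing $i$ and its neighbors.
A node of $\cN_i$ is \emph{protected} if all its neighbors lie in
$\cN_i$, and is a \emph{buffer} node otherwise. Call these two sets
$\cP_i$ and $\cB_i$, so that $i\in\cP_i$. The relaxed edge set and the
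set of row parameters are
\[
R_i=\bigl(\Et\cap(\cN_i\times\cN_i)\bigr)\cup(\cB_i\times\cB_i),
\qquad
L_i=\{(i,j):(i,j)\in\Et\}.
\]
Node $i$ solves the following problem over matrices indexed by $\cN_i$:
\begin{equation}\label{eq:rmml}
\Kh^i=\argmin\bigl\{\langle\Sh_{\cN_i,\cN_i},X\rangle-\log\det X\ :\
X\succ0,\ X\text{ supported on }R_i\bigr\}.
\end{equation}
The RMML estimate $\Jh$ is supported on $\Et$ and has rows
$\Jh_{L_i}=\Kh^i_{L_i}$. The $k$-hop estimate takes $\cN_i$ to be the
ball of radius $k$ about $i$. Taking $\cN_i=V$ gives $R_i=\Et$, and hence
the global maximum likelihood (GML) estimate. When one node is fixed we
drop the index $i$ and write
\[
S=\Sh_{\cN,\cN},\qquad \Sigma=\Sigma^*_{\cN,\cN},\qquad K=\Sigma^{-1}.
\]

The choice of $R$ in~\cite{meng} comes from the Schur complement formula.
For $J\succ0$, the marginal concentration matrix on $\cN$ is
\[
\Phi(J):=\bigl[(J^{-1})_{\cN,\cN}\bigr]^{-1}
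=J_{\cN,\cN}-J_{\cN,\cN^c}\,(J_{\cN^c,\cN^c})^{-1}J_{\cN^c,\cN}.
\]
Suppose that the rows of $J$ indexed by $\cP$ vanish outside $\Et$. Then
$J_{\cP,\cN^c}=0$, so the subtracted term, which is positive
semidefinite, is supported on $\cB\times\cB$. Therefore
\begin{equation}\label{eq:marginal}
\Phi(J)\text{ is supported on }R,\qquad
\Phi(J)_{L}=J_{L},\qquad
\|\Phi(J)\|\le\|J\|.
\end{equation}
In particular, this holds for $K=\Phi(J^*)$.

\subsection{The Likelihood Equation}\label{sec:likelihood}

Problem~\eqref{eq:rmml} has a solution whenever some $M\succ0$ agrees
with $S$ on $R$. Indeed, the identity matrix is feasible, and for
feasible $X$ we have $\langle S,X\rangle=\langle M,X\rangle$. So
by~\eqref{eq:trace} the objective is at least
$\sum_j\bigl(\lambda_{\min}(M)\lambda_j(X)-\log\lambda_j(X)\bigr)$. This
tends to infinity if any eigenvalue of $X$ tends to $0$ or $\infty$, so
the minimum is attained. A solution $\Kh$ is unique by strict convexity,
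and setting its directional derivatives to zero gives
\begin{equation}\label{eq:likelihood}
\langle\Kh^{-1},H\rangle=\langle S,H\rangle
\qquad\text{for every symmetric $H$ supported on $R$.}
\end{equation}

\section{Analysis}\label{sec:analysis}

\subsection{Classical Fixed-Dimensional Regime}

For an unordered pair $a=\{j,k\}$, possibly with $j=k$, let $U_a$ be the
$p\times p$ matrix with ones at $(j,k)$ and $(k,j)$ and zeros elsewhere.
The Fisher information matrix of the $i$th local model is indexed by the
unordered pairs in $R_i$ and has entries\footnote{We use the actual
Fisher information. The entrywise formula displayed in the arXiv version
of~\cite{meng} differs from it. For $p=1$ that formula gives
$2(\Sigma^*)^2$, whereas the information is $(\Sigma^*)^2/2$.}
\begin{equation}\label{eq:fisher}
(F_i)_{a,b}=\tfrac12\tr(\Sigma^*U_a\Sigma^*U_b).
\end{equation}

\begin{theorem}[Asymptotic MSE]\label{thm:asym}
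For fixed $p$, the estimator $\Jh$ is consistent, and
\[
m(\Jh):=\lim_{T\to\infty}T\,\EE\|\Jh-J^*\|_F^2
=\sum_{i=1}^p\ \sum_{(i,j)\in L_i}(F_i^{-1})_{\{i,j\},\{i,j\}}.
\]
\end{theorem}

\begin{theorem}[Monotonicity of Asymptotic MSE]\label{thm:mono}
Enlarging the neighborhoods cannot increase $m(\Jh)$. In particular, for
every $k\ge1$,
\[
m(\Jh^{\,k\text{-hop}})\ \ge\ m(\Jh^{\,(k+1)\text{-hop}})\ \ge\
m(\Jh^{\,\mathrm{GML}}).
\]
\end{theorem}

These are proved in Appendices~\ref{app:asym} and~\ref{app:mono}. The
first proof includes the moment estimate needed for convergence of the
expectation. The second avoids the augmented graph and the decomposition
of the inverse Fisher information used in~\cite{meng,massam}.

\subsection{High-Dimensional Regime}

Suppose that $\lambda_{\max}(J^*)\le\kap$, and set
\[
\sig=\max_j\Sigma^*_{j,j},\qquad
\Rb=\max_i|R_i|,\qquad
r=\sum_{i=1}^p|R_i|.
\]
Since $\Sigma^*\succeq I/\kap$, we have $\kap\,\sig\ge1$.

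\begin{theorem}[High-Dimensional Error Bound]\label{thm:main}
Let $C\ge1$ and
\begin{equation}\label{eq:samples}
T\ \ge\ 64\,C^2\,\kap^2\sig^2\,\Rb\,\log p.
\end{equation}
With probability at least $1-2/p^{2(C^2-1)}$, every local
problem~\eqref{eq:rmml} has a unique solution and
\[
\|\Jh-J^*\|_F\ \le\ 8\,C\,\kap^2\sig\,\sqrt{\frac{r\log p}{T}}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\medskip
\noindent\emph{Remarks:}

1) Theorem~3 of~\cite{meng} assumes $T\ge C^2c_1\log p$, where
\[
c_1=\frac{6400\,\sig^2}
{\min\bigl\{1/(9\kap\sqrt{\Rb}),\,40\sig\bigr\}^2}
=8100\cdot64\,\kap^2\sig^2\Rb.
\]
(The first term attains the minimum because $\kap\,\sig\ge1$.) It
concludes the same bound with $720$ in place of $8$, with probability
greater than $1-4/p^{2(C^2-1)}$. Theorem~\ref{thm:main} therefore implies
it for all values of the parameters and all choices of neighborhoods.

2) The optional averaging step of~\cite{meng} replaces $\Jh$ by
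$(\Jh+\Jh^\top)/2$. Since $J^*$ is symmetric, the triangle inequality
shows that this does not increase the error. So Theorem~\ref{thm:main}
also covers the symmetrized estimator.

\section{Conclusion}\label{sec:conclusion}

A Gaussian maximum likelihood estimate with prescribed zeros satisfies
the same Frobenius perturbation bound as a matrix inverse, with the
perturbation measured only on the free entries. This fact and a
chi-squared tail bound give the high-dimensional guarantee for the RMML
estimator, with smaller constants than before. The underlying identity
also accounts for the behavior of the estimator in fixed dimension.

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

For a fixed neighborhood, let $W$ be the matrix that equals $S-\Sigma$ on
$R$ and is zero elsewhere. We use two lemmas, both proved in
Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:local}
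Whenever the solution $\Kh$ of~\eqref{eq:rmml} exists,
\begin{equation}\label{eq:perturb}
\|\Kh-K\|_F\ \le\ \|K\|\,\|\Kh\|\,\|W\|_F.
\end{equation}
If $\|W\|_F\le1/(2\kap)$, then $\Kh$ exists and
$\|\Kh-K\|_F\le2\kap^2\|W\|_F$.
\end{lemma}

\begin{lemma}\label{lem:tail}
Let $0<\eta\le1$. With probability at least $1-2p^2e^{-T\eta^2/8}$, every
entry of $\Sh-\Sigma^*$ has absolute value at most $\eta\sig$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
The claim is vacuous for $p=1$, so let $p\ge2$ and put
$\eta=4C\sqrt{(\log p)/T}$. Condition~\eqref{eq:samples} says that
$\eta\sig\sqrt{\Rb}\le1/(2\kap)$, and in particular $\eta\le1/2$. By
Lemma~\ref{lem:tail}, with probability at least $1-2p^{2-2C^2}$,
\[
\|W^i\|_F\le\eta\sig\sqrt{|R_i|}\le1/(2\kap)\qquad\text{for all }i.
\]
On this event Lemma~\ref{lem:local} applies at every node.
By~\eqref{eq:marginal}, $(\Jh-J^*)_{L_i}=(\Kh^i-K^i)_{L_i}$, so
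\[
\|\Jh-J^*\|_F^2
\le\sum_i\|\Kh^i-K^i\|_F^2
\le4\kap^4\eta^2\sig^2\sum_i|R_i|
=64\,C^2\kap^4\sig^2\,\frac{r\log p}{T}.
\]
\end{IEEEproof}

\section{Proofs of Lemmas~\ref{lem:local} and~\ref{lem:tail}}
\label{app:lemmas}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:local}]
Let $\Delta=\Kh-K$. Since $\Sigma\Delta\Kh^{-1}=\Sigma-\Kh^{-1}$, the
likelihood equation~\eqref{eq:likelihood} reads
\begin{equation}\label{eq:key}
\tr(H\Sigma\Delta\Kh^{-1})=-\langle W,H\rangle
\qquad\text{for every symmetric $H$ supported on $R$.}
\end{equation}
By~\eqref{eq:marginal} we may take $H=\Delta$. Using~\eqref{eq:trace}
twice and then the Cauchy--Schwarz inequality,
\[
\frac{\|\Delta\|_F^2}{\|K\|\,\|\Kh\|}
\ \le\ \frac{\langle\Sigma,\Delta^2\rangle}{\|\Kh\|}
\ \le\ \langle\Kh^{-1},\Delta\Sigma\Delta\rangle
\ =\ -\langle W,\Delta\rangle
\ \le\ \|W\|_F\|\Delta\|_F.
\]
This proves~\eqref{eq:perturb}.

Now let $\|W\|_F\le1/(2\kap)$. By~\eqref{eq:marginal} we have
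$\|K\|\le\kap$, so $\Sigma+W\succeq I/(2\kap)$. This matrix agrees with
$S$ on $R$, so $\Kh$ exists by Section~\ref{sec:likelihood}. Substituting
$\|\Kh\|\le\kap+\|\Delta\|_F$ in~\eqref{eq:perturb} gives
$\|\Delta\|_F\le\kap^2\|W\|_F+\frac12\|\Delta\|_F$, as required.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:tail}]
For a standard normal $g$ and $|s|\le1/4$,
\[
\EE\,e^{s(g^2-1)}=e^{-s}(1-2s)^{-1/2}\le e^{2s^2},
\]
because $-\log(1-y)\le y+y^2$ for $|y|\le1/2$. Markov's inequality with
$s=\pm\eta/4$ gives the standard bound
$\mathbb{P}\{|\chi^2_T/T-1|>\eta\}\le2e^{-T\eta^2/8}$.

Put $D=\Sh-\Sigma^*$. For fixed $u\ne0$, the ratio
$u^\top\Sh u/u^\top\Sigma^*u$ is distributed as $\chi^2_T/T$. There are
$p^2$ nonzero vectors $u=e_j\pm e_k$ with $j\le k$. So with the stated
probability, all of them satisfy $|u^\top Du|\le\eta\,u^\top\Sigma^*u$.
On this event, with $u_\pm=e_j\pm e_k$,
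\[
4|D_{j,k}|=|u_+^\top Du_+-u_-^\top Du_-|
\le2\eta\,(\Sigma^*_{j,j}+\Sigma^*_{k,k})\le4\eta\sig.
\]
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:asym}}\label{app:asym}

\begin{IEEEproof}
On symmetric $p\times p$ matrices define the inner product
$\langle A,B\rangle_*=\tr(\Sigma^*A\Sigma^*B)$, with norm $\|\cdot\|_*$.
Local matrices are padded with zeros where necessary.
By~\eqref{eq:fisher}, $2F_i$ is the Gram matrix of the linearly
independent matrices $U_b$, so it is invertible. Fix $(i,j)\in L_i$, let
$a=\{i,j\}$, and set $G=\frac12\sum_b(F_i^{-1})_{a,b}U_b$. Then
\begin{equation}\label{eq:representer}
\langle G,H\rangle_*=H_{i,j}
\quad\text{for every symmetric $H$ supported on $R$},
\qquad
2\|G\|_*^2=(F_i^{-1})_{a,a}.
\end{equation}

Let $n=|\cN|$ and $T\ge n$, so that almost surely $S\succ0$ and $\Kh$
exists. Take $H=G$ in~\eqref{eq:key} and substitute
$\Kh^{-1}=\Sigma-\Sigma\Delta\Kh^{-1}$. By~\eqref{eq:representer},
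\[
\Jh_{i,j}-J^*_{i,j}=\Delta_{i,j}=-\langle W,G\rangle+\rho,
\qquad
\rho=\tr(G\Sigma\Delta\Sigma\Delta\Kh^{-1}).
\]
Here $\langle W,G\rangle$ is the centered average of $T$ independent
copies of the Gaussian quadratic form $x^\top Gx$, whose variance is
$2\|G\|_*^2$. Thus $T\,\EE\langle W,G\rangle^2=(F_i^{-1})_{a,a}$.

To bound $\rho$, take $H=I$ and $H=\Kh$ in~\eqref{eq:likelihood}. This
gives $\tr\Kh^{-1}=\tr S$ and $\langle S,\Kh\rangle=n$. Hence
$\|\Kh^{-1}\|\le\tr S$ and, by~\eqref{eq:trace},
$\|\Kh\|\le n\tr S^{-1}$. Now~\eqref{eq:perturb} gives
\[
T|\rho|\ \le\ c\,(\tr S)\,(\tr S^{-1})^2\,\|\sqrt T\,W\|_F^2
\]
with $c$ independent of $T$ and of the data. Each fixed moment of each
factor stays bounded as $T\to\infty$, for the following reasons:
\begin{itemize}
\item $S_{l,l}/\Sigma_{l,l}$ is distributed as $\chi^2_T/T$;
\item $(S^{-1})_{l,l}/K_{l,l}$ is distributed as
$T/\chi^2_{T-n+1}$~\cite[Thm.~3.2.12]{muirhead};
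\item by the polarization in Lemma~\ref{lem:tail}, each entry of
$\sqrt T\,W$ is a fixed linear combination of at most two variables
distributed as $(\chi^2_T-T)/\sqrt T$.
\end{itemize}
H\"older's inequality gives $\EE\rho^2=O(T^{-2})$. Therefore
$T\,\EE\Delta_{i,j}^2\to(F_i^{-1})_{a,a}$. Summing over $(i,j)$ proves
the formula, which implies consistency.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:mono}}\label{app:mono}

\begin{IEEEproof}
We use the Cauchy--Schwarz argument familiar from the Cram\'er--Rao
bound. Fix $(i,j)\in L_i$ and two neighborhoods $\cN\subseteq\cN'$ of
$i$. Let $G$ and $G'$ be the corresponding matrices
in~\eqref{eq:representer}. By Theorem~\ref{thm:asym} it suffices to show
that $\|G'\|_*\le\|G\|_*$.

A node protected in $\cN$ is also protected in $\cN'$, so the rows of
$G'$ indexed by $\cP$ vanish outside $\Et$. Hence~\eqref{eq:marginal},
for the neighborhood $\cN$, applies to $J_t=J^*+tG'$ for all small $|t|$.
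The derivative $H$ of $\Phi(J_t)$ at $t=0$ is therefore supported on $R$
and has $H_{i,j}=G'_{i,j}$. Differentiating
$\Phi(J_t)^{-1}=(J_t^{-1})_{\cN,\cN}$ gives
$\Sigma H\Sigma=(\Sigma^*G'\Sigma^*)_{\cN,\cN}$. Since $G$ is supported
on $\cN\times\cN$, it follows that
$\langle G,H\rangle_*=\langle G,G'\rangle_*$.
Applying~\eqref{eq:representer} to both neighborhoods, we obtain
\[
\|G'\|_*^2=G'_{i,j}=H_{i,j}=\langle G,H\rangle_*
=\langle G,G'\rangle_*\le\|G\|_*\|G'\|_*.
\]
The comparison with the GML estimator is the case $\cN'=V$.
\end{IEEEproof}

\end{document}
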